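# Optimal Convergence Rates of Channel-Weighted Federated Learning When the Server Knows Only the Effective Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the channel-weighted aggregation scheme of federated learning (CWA-FL) of Yan, Wang, Pan and Chai, devices send normalized gradients uncoded over orthogonal fading channels. The parameter server (PS) weights each gradient by its effective gain, the product of the fading gain and the power scaling factor, and the stated convergence rate is $\mathcal O(1/T)$. We determine the best worst-case rate of any PS that observes only the received signals and the effective gains. We assume smooth strongly convex losses in fixed dimension $d\ge3$, general stochastic gradient oracles, independent channel noises, and i.i.d. fading of known law with average signal-to-noise ratio (SNR) $\rho$. Under Rayleigh fading and bounded gradient variance, $\mathcal O(1/T)$ is unattainable at every SNR. The optimal rate is $\log T/T$ for $\rho\le2$ and $(\log T)^{2/\rho}(\log\log T)^{d/\rho}/T$ for $\rho>2$. If the gradient noise is bounded, it is $\log\log T/T$ for $\rho<2$ and $1/T$ for $\rho>2$. Under Nakagami-$m$ fading with $1/2\le m<1$ and bounded variance, the slowdown is polynomial, and we find its exact order. Explicit aggregation rules attain these rates. The slowdowns disappear if the PS also learns the fading gains separately.**

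***Index Terms*—Federated learning, orthogonal multiple access, uncoded transmission, minimax lower bound, SNR threshold.**

## I. Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model from updates that devices compute on their own data. When the updates cross a wireless channel uncoded, the PS must decide how much to trust each one.

Yan, Wang, Pan and Chai [2] studied this question for orthogonal multiple access (OMA). Each device scales its gradient to a fixed power, so the gradient arrives multiplied by an *effective gain*, which is proportional to the fading gain divided by the gradient norm. Equal-weighted aggregation (EWA-FL) inverts these gains, whereas channel-weighted aggregation (CWA-FL) uses them as weights. Both schemes use channel information only through the effective gains. The rate $\mathcal O(1/T)$ is stated in [2] for CWA-FL.

Several related upper bounds are known. Wei and Shen [3] obtained $\mathcal O(1/T)$ when the effective noise power decays with time. Amiri and Gündüz [4] suppressed transmissions in deep fades, and Abrar and Michelusi [5] analyzed the bias and variance of such truncation. Fan et al. [6] analyzed normalized gradients under a bound on the angle between local and global gradients. As for lower bounds, strongly convex stochastic optimization has the classical $\Omega(1/T)$ bound [7]. Jha, Mayekar and Tyagi [8] proved lower bounds for convex optimization over a Gaussian channel, in which the SNR changes a factor but not the dependence on the number of channel uses. We know of no earlier bound that separates the uplink of [2] from the rate $1/T$.

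In this paper, we ask how fast *any* PS can converge with the information that CWA-FL uses. The difficulty is that a small effective gain has two explanations. It may indicate a deep fade, which should be discounted, or a large gradient, which should not. We prove that this ambiguity rules out $\mathcal O(1/T)$ under bounded gradient variance, for Rayleigh and more severe Nakagami fading in fixed dimension $d\ge3$. We also give matching upper bounds. At low SNR, a truncated version of the baseline EWA-FL is order-optimal. Above a sharp threshold, a rule that tests the received energy attains a faster rate, whose exponent depends on the SNR.

The proofs draw on several ideas from statistics. Slow rates caused by inverse weights appear in [9], and dependence between a parameter and its measurement precision is studied in [10]. Two-point bounds for linear functionals of mixtures, including complex-analytic constructions, are developed in [11]. The doubling of a Gaussian variance, which causes our threshold, also causes a transition in sparse mixture detection [12]. One of our rules adapts inverse probability weighting [13].

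## II. System Model

A PS and $K$ devices seek a minimizer $w^*$ of

$$F(w)=\frac1K\sum_{k=1}^K F_k(w),\qquad w\in\mathbb R^d,\quad d\ge3. \tag{1}$$

Write $F^*=F(w^*)$. In round $t$, device $k$ holds a stochastic gradient $g_k^t$ and transmits $\sqrt P\,g_k^t/\|g_k^t\|$, as in [2]. The PS observes the pair

$$c_k^t=\frac{h_k^t\sqrt P}{\|g_k^t\|},\qquad y_k^t=c_k^tg_k^t+n_k^t, \tag{2}$$

where $n_k^t\sim\mathcal N(0,\sigma^2I_d)$. A zero gradient is represented by $c_k^t=\infty$ and no transmission. All fading gains and noises are independent of each other, of the past, and of the current gradients. In [2] the noise carries no device index; we take it to be independent across the orthogonal channels.

The gains $h_k^t$ have a common, known Nakagami-$m$ law with $1/2\le m\le1$. The case $m=1$ is the Rayleigh fading used in the simulations of [2]. The case $m=1/2$ is the magnitude of a real Gaussian gain. The average SNR is $\rho=P\,\mathbb E[h^2]/\sigma^2$.

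Dividing both observations by $\sigma$, we assume $\sigma=1$. The received amplitude $a=h\sqrt P$ then has density

$$q(a)=Aa^{2m-1}e^{-a^2/(2\gamma)},\qquad \gamma=\frac{\rho}{2m}, \tag{3}$$

where $A$ is the normalizing constant. This density is bounded.

## III. Aggregation from Effective Gains and Convergence Analysis

### A. Servers that use the effective gains

We allow every procedure of the following form.

(a) In round $t=0,\dots,T-1$, the PS broadcasts any point $w^t\in\mathbb R^d$ without error. The point may depend on all earlier observations and on private randomness.

(b) Each device draws a stochastic gradient at $w^t$.

(c) The PS observes the $K$ pairs in (2).

(d) After the last round, the PS outputs a model $\hat w$.

This class contains CWA-FL, which aggregates by $\sum_ky_k^t/\sum_kc_k^t$, and EWA-FL, which aggregates by $\frac1K\sum_ky_k^t/c_k^t$. It also contains all nonlinear rules with memory.

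Our upper bounds need only a memoryless *receiver* $\psi$ and the update

$$w^{t+1}=\operatorname{proj}_{\mathcal W}\Big(w^t-\frac{\eta^t}K\sum_{k=1}^K\psi(c_k^t,y_k^t)\Big),\qquad \eta^t=\frac2{\mu t+2L}, \tag{4}$$

with $w^0=0$, $\hat w=w^T$ and $\psi(\infty,\cdot)=0$. The constants $\mu,L$ and the ball $\mathcal W$ are specified below.

### B. Convergence analysis

*1) Notations:* Put $N=KT$ and $\lambda=1+1/\gamma$. The conditions $\rho>2m$, $\gamma>1$ and $\lambda<2$ are equivalent. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Given $g\ne0$, the pair $(c,y)$ has density

$$p_g(c,y)=Ac^{2m-1}\varphi(y)\,\|g\|^{2m}e^{c\langle y,g\rangle-\lambda c^2\|g\|^2/2}. \tag{5}$$

The joint law of $(a,\|y\|)$ does not depend on $g\neq0$. Define $\Lambda=\Lambda(R)=\int_1^Rr^{1-2m}dr$ and, for large $R$,

$$V(R)=\begin{cases}\Lambda,&\gamma\le1,\\ \Lambda^{1/\gamma}(\log\Lambda)^{1-m+d/(2\gamma)},&\gamma>1.\end{cases} \tag{6}$$

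With $u$ uniform on the unit sphere, let

$$S(x)=\mathbb Ee^{xu_1},\qquad M_j(s)=\int_0^\infty a^je^{-\lambda a^2/2}S(as)\,da,\qquad \Pi(\tau)=\mathbb P(\|y\|\ge\tau). \tag{7}$$

Let $B=S'/S$. Then $B(0)=0$, and $B'(x)$ is the variance of $u_1$ under an exponentially tilted law. Hence $B$ is strictly increasing and $B(x)\le x$ for $x\ge0$.

We write $\mathbb E[X;\mathcal A]=\mathbb E[X1_{\mathcal A}]$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and in the word "large" depend only on $d,m,\rho,\mu,L,\delta,D$.

*2) Assumptions:* Fix $0<\mu<L$ and $\delta,D>0$.

**Assumption 1.** *Every $F_k$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2.** *The minimizers of $F$ and of every $F_k$ lie in $\mathcal W=\{w:\|w\|\le D\}$.*

**Assumption 3.** *Given the past, the gradients $g_k^t$ are independent, and the law of $g_k^t$ depends only on $k$ and $w^t$. Its mean is $\nabla F_k(w^t)$, and $\mathbb E\|g_k^t-\nabla F_k(w^t)\|^2\le\delta^2$.*

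**Assumption 4** (imposed only where stated). *Almost surely, $\|g_k^t-\nabla F_k(w^t)\|\le\delta$.*

Assumptions 1 and 3 correspond to those of [2], and Assumption 2 fixes the scale of the problem. As in [7], [8], an instance consists of the losses and the laws of the stochastic gradients. The minimax gap is

$$\mathcal E=\inf_{\text{servers}}\ \sup_{\text{instances}}\ \big(\mathbb EF(\hat w)-F^*\big) \tag{8}$$

under Assumptions 1–3. We write $\mathcal E_{\rm b}$ for the minimax gap under Assumptions 1–4.

Put $G=2LD+\delta$. At points of $\mathcal W$, we have $\mathbb E\|g\|^2\le G^2$, and Assumption 4 gives $\|g\|\le G$.

*3) Convergence analysis:* The first lemma is a standard bound for biased stochastic gradient descent.

**Lemma 1.** *Suppose that Assumptions 1–3 hold and that, for every device and every $w\in\mathcal W$, the receiver satisfies $\|\mathbb E\psi-\nabla F_k(w)\|\le b$ and $\mathbb E\|\psi\|^2\le U$. Then (4) satisfies*

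$$\mathbb EF(w^T)-F^*\le\frac L{2\mu^2}\Big(\frac{4L^2D^2}{T^2}+b^2+\frac{4U}N\Big). \tag{9}$$

*Proof.* See Appendix A. □

**Lemma 2.** *For fixed $j>-1$ and all $s\ge0$,*

$$M_j(s)\asymp(1+s)^{j-d+1}e^{s^2/(2\lambda)}. \tag{10}$$

*For fixed real $j$ and all $\tau\ge1$,*

$$\Pi(\tau)\asymp\tau^{2m-2}e^{-\tau^2/(2+2\gamma)},\qquad \mathbb E[a^j;a\ge1,\|y\|\ge\tau]\asymp\tau^j\Pi(\tau). \tag{11}$$

*Here the constants may also depend on $j$. If $\gamma>1$, $R$ is large, and $\tau$ is the largest root of*

$$e^{\tau^2/(2\lambda)}=\Lambda(R)\,\tau^d, \tag{12}$$

*then $\Pi(\tau)\asymp1/V(R)$.*

*Proof.* The density of $u_1$ is proportional to $(1-x^2)^{(d-3)/2}$, which gives $S(x)\asymp(1+x)^{-(d-1)/2}e^x$ for $x\ge0$. The integrand of $M_j(s)$ therefore has order

$$e^{s^2/(2\lambda)}\,a^j(1+as)^{-(d-1)/2}e^{-\lambda(a-s/\lambda)^2/2}.$$

For large $s$, the range $|a-s/\lambda|\le s/(2\lambda)$ gives the order in (10), and the remaining range is exponentially smaller in $s^2$. Bounded $s$ is covered by continuity. The same argument applies to every real $j$ if the integral is restricted to $a\ge1$.

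Given $a$, the density of $\|y\|$ is a constant times $s^{d-1}e^{-(s^2+a^2)/2}S(as)$. Integrating against (3) and using $1-1/\lambda=1/(1+\gamma)$ gives (11). Finally, (12) implies $\tau^2\asymp\log\Lambda$ and $e^{\tau^2/(2+2\gamma)}=(\Lambda\tau^d)^{1/\gamma}$, which proves the last claim. □

The next two lemmas construct the receivers.

**Lemma 3.** *Let $R$ be large. If $\gamma\le1$, let*

$$\psi=\frac yc\,1\{c\ge1/R\}. \tag{13}$$

*If $\gamma>1$, take $\tau$ from (12), put $\kappa=\mathbb E[a^{-1}B(a\|y\|);\|y\|\ge\tau]$, and let*

$$\psi=\frac{y}{\kappa c\|y\|}\,1\{c\ge\tau/R,\ \|y\|\ge\tau\}. \tag{14}$$

*In both cases, for every $g$,*

$$\|\mathbb E[\psi|g]-g\|\lesssim\frac{\|g\|^2}R,\qquad \mathbb E[\|\psi\|^2|g]\lesssim(1+\|g\|^2)V(R). \tag{15}$$

*Proof.* See Appendix B. □

**Lemma 4.** *Let $\|g\|\le G$.*

*(i) Let $Z\ge0$ with $Z^2\sim\mathrm{Beta}(\frac12,m-\frac12)$, where $Z=1$ if $m=\frac12$. Put $W(x)=1-\mathbb E\cos(xZ)$. For large $\omega$, the receiver*

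$$\psi=W(\omega c)\,y/c \tag{16}$$

*has bias at most $Ge^{-\gamma\omega^2/(2G^2)}$ and second moment $\lesssim\Lambda(\omega)$.*

*(ii) Let $\gamma>1$. Put $\psi=0$ for $c\le1$. For $c>1$, put $\beta=1-1/c$, $v=1+(1-\beta^2)/\gamma$ and*

$$\psi=\frac yc\,\beta^{2m-1}v^{-d/2-1}\exp\Big(\frac{v-1}{2v}\|y\|^2\Big). \tag{17}$$

*Then $\mathbb E[\psi|g]=g$ and $\mathbb E[\|\psi\|^2|g]\lesssim1$.*

*Proof.* See Appendix C. □

For Rayleigh fading, the weight in (16) is $1-J_0(\omega c)$, where $J_0$ is the Bessel function.

For the lower bounds, let $\alpha$ be a probability measure and $\zeta$ a signed measure on $(0,\infty)$. Define the following functions of $(c,y)$:

$$k_r=\mathbb E_u[u_1p_{ru}],\qquad k_\zeta=\int k_r\,\zeta(dr),\qquad p_\alpha=\int\mathbb E_u[p_{ru}]\,\alpha(dr). \tag{18}$$

**Lemma 5.** *Suppose that $|\zeta|\le\alpha$ and $\int r^2\alpha(dr)\le4$. Put $\Delta=\int r\,\zeta(dr)$ and $I=\iint k_\zeta^2/p_\alpha\,dc\,dy$. Then*

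$$\mathcal E\gtrsim\frac{\Delta^2}{1+NI}. \tag{19}$$

*If $\alpha$ is supported in $(0,2]$, the same bound holds for $\mathcal E_{\rm b}$.*

*Proof.* See Appendix D. □

These lemmas lead to the main results.

**Theorem 1 (bounded variance).** *Let $d\ge3$ and $K\le T$, and let $N=KT$ be large. Under Rayleigh fading,*

$$\mathcal E\asymp\begin{cases}\dfrac{\log N}N,&\rho\le2,\\[2mm] \dfrac{(\log N)^{2/\rho}(\log\log N)^{d/\rho}}N,&\rho>2.\end{cases} \tag{20}$$

*Under Nakagami-$m$ fading with $1/2\le m<1$,*

$$\mathcal E\asymp\begin{cases}N^{-1/(2-m)},&\rho\le2m,\\[1mm] \left(\dfrac{(\log N)^{1-m+md/\rho}}N\right)^{\frac{\rho}{\rho+2m(1-m)}},&\rho>2m.\end{cases} \tag{21}$$

*These rates are attained by (4) with the receivers of Lemma 3.*

*Proof.* See Appendix E. □

**Theorem 2 (bounded noise).** *Let $d\ge3$, $1/2\le m\le1$ and $K\le T$, and let $N=KT$ be large. If $\rho>2m$, then $\mathcal E_{\rm b}\asymp1/N$. If $\rho<2m$, there is $\theta=\theta(m,\rho)>0$ such that*

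$$\frac{\Lambda\big((\log N)^\theta\big)}N\lesssim\mathcal E_{\rm b}\lesssim\frac{\Lambda\big(\sqrt{\log N}\big)}N. \tag{22}$$

*In particular, $\mathcal E_{\rm b}\asymp\log\log N/N$ under Rayleigh fading with $\rho<2$.*

*Proof.* See Appendix F. □

The lower bounds in both theorems use identical local losses and do not need $K\le T$.

## IV. Discussion

*Relation to the rate stated in [2].* Theorem 1 excludes a uniform $\mathcal O(1/T)$ bound for CWA-FL, even when the heterogeneity term of [2] is zero. The derivation in [2, eqs. (17)–(18)] treats the aggregation weights as constants when averaging over the batch. By (2), however, the weights are functions of the batch gradients.

*Origin of the threshold.* In a deep fade, $y$ is essentially standard Gaussian noise. When the small effective gain comes from a large gradient, (11) shows that $y$ has a Gaussian-type tail with variance parameter $1+\gamma$. The likelihood ratio between these two cases is square integrable when $1+\gamma<2$ and is not when $1+\gamma>2$. In the second regime, rare observations of high energy carry enough information to change the rate.

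*Separate knowledge of the fading gain.* A PS that observes $h$ as well as $c$ can use $\psi=(a/\mathbb Ea)\,y/c$. This receiver is unbiased, and its second moment is $\|g\|^2(\rho+d)/(\mathbb Ea)^2$. The proof of Lemma 1 then gives $\mathcal O(1/N)$ for $K\le T$. The theorems thus measure the value of one additional scalar per transmission. For $m=1/2$, $\rho\le1$ and bounded variance, it improves the gap from $N^{-2/3}$ to $N^{-1}$.

*Scope.* The constants depend on $d$ and $\rho$, so the theorems do not describe models whose dimension grows with $N$. The worst case is taken over stochastic gradient oracles, and we do not claim that the hard instances arise from a finite dataset. Under Assumption 4, the critical value $\rho=2m$ remains open.

## V. Conclusion

For smooth strongly convex losses with bounded gradient variance in fixed dimension $d\ge3$, we found the optimal rate of servers that use the observations of CWA-FL under Nakagami-$m$ fading with $1/2\le m\le1$. This rate is always slower than $1/T$, and it changes form at the SNR $2m$. With bounded gradient noise, $1/T$ is attainable above that SNR and unattainable below it.

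## Appendix A: Proof of Lemma 1

Let $E_t=\mathbb E\|w^t-w^*\|^2$. Given the past, the average in (4) has bias at most $b$ and variance at most $U/K$. Since $\eta^t\le1/L$, the map $w\mapsto w-\eta^t\nabla F(w)$ is $(1-\mu\eta^t)$-Lipschitz. The projection is nonexpansive and fixes $w^*$. Hence

$$\begin{aligned}E_{t+1}&\le\mathbb E\big[(1-\mu\eta^t)\|w^t-w^*\|+\eta^tb\big]^2+(\eta^t)^2U/K\\&\le(1-\mu\eta^t)E_t+\mu\eta^t(b/\mu)^2+(\eta^t)^2U/K,\end{aligned}$$

where the second step uses convexity of the square.

Put $t_0=2L/\mu>2$ and $\Gamma_t=(t+t_0-1)(t+t_0-2)$. Then $\Gamma_{t+1}(1-\mu\eta^t)=\Gamma_t$ and $\Gamma_{t+1}(\eta^t)^2\le4/\mu^2$. Multiplying by $\Gamma_{t+1}$ and summing gives

$$\Gamma_TE_T\le\Gamma_0D^2+\Gamma_T\frac{b^2}{\mu^2}+\frac{4UT}{\mu^2K}.$$

Now use $\Gamma_0\le t_0^2$, $\Gamma_T\ge T^2$ and $F(w)-F^*\le\frac L2\|w-w^*\|^2$. □

## Appendix B: Proof of Lemma 3

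The case $g=0$ is trivial, so let $r=\|g\|>0$. We first note that

$$r^2\int_{\min(r/R,1)}^1a^{2m-3}da\le(2+r^2)\Lambda(R) \tag{23}$$

whenever $\Lambda(R)\ge1$. Indeed, for $r\le R$ the integral equals $\Lambda(R/r)$. This is at most $\Lambda(R)$ if $r\ge1$. If $r<1$, it equals $\Lambda(1/r)+r^{2m-2}\Lambda(R)$, and $\Lambda(1/r)\le1/r$.

Since $c=a/r$ and $q(a)\le Aa^{2m-1}$, it follows that

$$\mathbb E[c^{-2};c\ge1/R\mid g]\lesssim(1+r^2)\Lambda(R). \tag{24}$$

*Receiver (13).* The bias is $r\,\mathbb P(a<r/R)\lesssim r^2/R$, because $q$ is bounded. The second moment is at most $r^2+d\,\mathbb E[c^{-2};c\ge1/R\mid g]$, so (24) applies.

*Receiver (14).* Write $\Pi=\Pi(\tau)$. Since $\gamma>1$, (11) gives

$$\Pi\gtrsim\tau^{-1}e^{-\tau^2/4},\qquad \kappa\ge B(1)\,\mathbb E[a^{-1};a\ge1,\|y\|\ge\tau]\gtrsim\Pi/\tau. \tag{25}$$

Also $\kappa<\infty$, because $B(x)\le x$.

Given $g$, $a$ and $\|y\|$, the mean of $y/\|y\|$ is $B(a\|y\|)\,g/r$. Thus $\mathbb E[\psi|g]=(1-\xi)g$, where

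$$\xi=\kappa^{-1}\mathbb E\big[a^{-1}B(a\|y\|);\|y\|\ge\tau,\ a<\tau r/R\big]\in[0,1].$$

If $r\ge R/4$, then $\xi\le4r/R$. Otherwise, on the event in this expectation, the noise satisfies $\|n\|\ge3\tau/4$ and $a^{-1}B(a\|y\|)\le\|y\|\le\frac43\|n\|$. Independence of $a$ and $n$, together with (25), gives

$$\xi\lesssim\frac\tau\Pi\cdot\frac{\tau r}R\cdot\tau^{d-1}e^{-9\tau^2/32}\lesssim\frac rR.$$

This proves the bias bound.

The second moment equals $\kappa^{-2}r^2\,\mathbb E[a^{-2};\|y\|\ge\tau,\ a\ge\tau r/R]$. We bound the expectation on three ranges of $a$.

- For $a\ge1$, the contribution is $\lesssim\Pi/\tau^2$ by (11).
- For $1/\tau\le a<1$, it is at most $\tau^2\,\mathbb P(\|n\|\ge\tau-1)\lesssim\Pi/\tau^2$ by (25).
- For $a<1/\tau$, we have $\mathbb P(\|y\|\ge\tau\mid a)\le\mathbb P(\|n\|\ge\tau-1/\tau)\lesssim\tau^{d-2}e^{-\tau^2/2}$.

In the last range, enlarge the upper limit of integration to $\tau$, substitute $a=\tau a'$ and apply (23). After multiplication by $r^2$, the contribution is

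$$\lesssim(1+r^2)\,\Lambda\,\tau^{2m-2}\tau^{d-2}e^{-\tau^2/2}\asymp(1+r^2)\,\Pi/\tau^2,$$

where the last step uses (12) and (11). The second moment is therefore $\lesssim(1+r^2)/\Pi\asymp(1+r^2)V(R)$. □

## Appendix C: Proof of Lemma 4

Let $0<r=\|g\|\le G$.

(i) Take $Z$ independent of $a$. The variable $a^2/(2\gamma)$ has the Gamma law with shape $m$, so its product with $Z^2$ has the Gamma law with shape $1/2$. Hence $aZ$ is the magnitude of an $\mathcal N(0,\gamma)$ variable, and

$$\mathbb E[\psi|g]=g\,\mathbb EW(\omega a/r)=g\big(1-e^{-\gamma\omega^2/(2r^2)}\big).$$

This gives the bias bound.

Since $0\le W(x)\le\min(2,x^2/2)$, the second moment is at most $4r^2+d\,\mathbb E[W(\omega c)^2/c^2\mid g]$. The range $c\ge1/\omega$ contributes $\lesssim\Lambda(\omega)$ by (24). The remaining range contributes at most $d\omega^2\,\mathbb P(a<r/\omega)\lesssim\omega^{2-2m}\lesssim\Lambda(\omega)$.

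(ii) For $y\sim\mathcal N(x,I_d)$ and $s<1/2$, completing the square gives

$$\mathbb E\big[f(y)e^{s\|y\|^2}\big]=(1-2s)^{-d/2}e^{\frac{s\|x\|^2}{1-2s}}\,\mathbb Ef(y'),\qquad y'\sim\mathcal N\Big(\frac x{1-2s},\frac{I_d}{1-2s}\Big). \tag{26}$$

Take $x=cg$, $f(y)=y$ and $s=(v-1)/(2v)$. Since $(v-1)c^2=(c^2-(c-1)^2)/\gamma$, we obtain, for $c>1$,

$$\mathbb E[\psi|c,g]=g\,\beta^{2m-1}e^{(v-1)c^2r^2/2}=g\,\frac{q((c-1)r)}{q(cr)}.$$

The density of $c$ is $rq(cr)$, so integration over $c>1$ gives exactly $g$.

For the second moment, use (26) with $f(y)=\|y\|^2$ and $s=(v-1)/v$. Since $1<v<\lambda<2$, the number $1-2s=(2-v)/v$ is bounded away from zero. The exponent in (26) is

$$\frac{(v-1)c^2r^2}{2-v}\le\frac{(2c-1)r^2}{\gamma(2-\lambda)}\le\frac{2aG}{\gamma-1}.$$

Thus $\mathbb E[\|\psi\|^2|c,g]\lesssim(1+r^2)e^{2aG/(\gamma-1)}$. This is integrable against (3), which proves the second moment bound and justifies the integration above. □

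## Appendix D: Proof of Lemma 5

We use Le Cam's two-point method [14, Ch. 2].

Replacing $F_k(w)$ by $s^2F_k(w/s)$ multiplies the gradients, $\delta$ and $D$ by $s$. It divides $c$ by $s$, multiplies the gap by $s^2$, and leaves $\mu$, $L$ and $y$ unchanged. We may therefore assume $\delta=4$.

*Losses.* Put $\bar\mu=(\mu+L)/2$ and $\mathcal B=\{\|w\|\le1/(2\bar\mu)\}$. Fix a smooth function $\Psi$ supported in $\mathcal B$ such that $\|\nabla\Psi\|\le1$ everywhere and $\nabla\Psi$ is a nonzero constant near the origin. Let $\varepsilon=\varepsilon_0(1+NI)^{-1/2}$, where $\varepsilon_0\le1/4$ is a small positive constant. In the two instances, every device has the loss

$$F_\pm(w)=\frac{\bar\mu}2\|w\|^2\pm\frac{\varepsilon\Delta}{2d}\Psi(w).$$

Since $|\Delta|\le2$, we can choose $\varepsilon_0$, independently of $\alpha$ and $\zeta$, so that Assumptions 1 and 2 hold and the minimizers are

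$$w_\pm=\mp\frac{\varepsilon\Delta}{2d\bar\mu}\nabla\Psi(0).$$

*Stochastic gradients.* Outside $\mathcal B$, let $g=\bar\mu w$. Inside $\mathcal B$, let $g=2\bar\mu w$ with probability $1/2$. With the remaining probability, let $g=ru$, where $(r,u)$ has the law

$$\big(\alpha(dr)\pm\varepsilon\langle\nabla\Psi(w),u\rangle\zeta(dr)\big)\,du$$

and $du$ is the uniform probability measure on the sphere. This is a probability law because $|\zeta|\le\alpha$ and $\int u\,du=0$.

Since $\int uu^{\mathsf T}du=I_d/d$, the mean of $g$ is $\nabla F_\pm(w)$. Inside $\mathcal B$ we have $\mathbb E\|g\|^2\le4$, so Assumption 3 holds. If $\alpha$ is supported in $(0,2]$, then $\|g\|\le2$ there, so Assumption 4 holds as well.

*Indistinguishability.* The two observation laws differ only in the component $g=ru$. After a rotation of $y$, this component has densities $p_\alpha\pm\varepsilon\|\nabla\Psi(w)\|k_\zeta$, where $|k_\zeta|\le p_\alpha$. Their chi-square divergence is at most $4\varepsilon^2I/(1-\varepsilon)\le8\varepsilon^2I$.

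The Kullback–Leibler divergence is jointly convex and is at most the chi-square divergence. It is therefore at most $8\varepsilon^2I$ for one observation at any $w$. By the chain rule, it is at most $8\varepsilon^2NI\le1/2$ for the entire transcript of any server. Pinsker's inequality bounds the total variation distance between the transcripts by $1/2$.

At every point, strong convexity makes the two optimality gaps sum to at least $\frac\mu4\|w_+-w_-\|^2$. The two expected gaps thus sum to at least $\frac\mu8\|w_+-w_-\|^2\asymp\Delta^2/(1+NI)$. □

## Appendix E: Proof of Theorem 1

Let $R$ be the largest solution of $R^2V(R)=N$. We prove that

$$\mathcal E\asymp R^{-2}=V(R)/N. \tag{27}$$

Since $\log R\asymp\log N$, substituting $\Lambda=\log R$ in (6) and (27) gives (20). Substituting $\Lambda\asymp R^{2-2m}$ gives (21).

*Upper bound.* Lemma 3 gives $b\lesssim1/R$ and $U\lesssim V(R)$. Apply Lemma 1 and use $T^{-2}\le1/N$.

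*Lower bound.* Let $\alpha$ have density $\Lambda^{-1}r^{-1-2m}$ on $(1,R]$, with its remaining mass at $r=1$. For large $R$, this atom has mass at least $1/2$. Let $\zeta$ have density $(R\Lambda)^{-1}r^{-2m}$ on $(1,R]$. Then

$$0\le\zeta\le\alpha,\qquad\int r^2\alpha(dr)\le2,\qquad\Delta=1/R.$$

By Lemma 5, it suffices to prove $R^2I\lesssim1/V(R)$. We split the integral defining $I$ according to whether $c>1$, $\|y\|\ge\tau$, or neither. The level $\tau\in[1,\infty]$ is chosen at the end.

Draw $(r,u)$ from $\alpha(dr)\,du$ and transmit $g=ru$. Then

$$Rk_\zeta/p_\alpha=\mathbb E[ru_11\{r>1\}\mid c,y].$$

For any set $\mathcal A$ of observations, Jensen's inequality gives

$$R^2\iint_{\mathcal A}\frac{k_\zeta^2}{p_\alpha}\le\frac1\Lambda\int_1^Rr^{1-2m}\,\mathbb P(\mathcal A\mid r)\,dr. \tag{28}$$

For $\mathcal A=\{c>1\}$, we have $\mathbb P(\mathcal A\mid r)=\mathbb P(a>r)$, so the right side is at most $\mathbb Ea/\Lambda$. For $\mathcal A=\{\|y\|\ge\tau\}$, it equals $\Pi(\tau)$.

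On the remaining set, $c\le1$. The atom of $\alpha$ and the inequality $S\ge1$ give $p_\alpha\gtrsim c^{2m-1}\varphi(y)$ there. By (5) and the substitution $a=cr$,

$$R|k_\zeta|\le\frac A\Lambda c^{2m-2}\varphi(y)\int_c^{cR}e^{-\lambda a^2/2}S(a\|y\|)\,da.$$

Since $\int_{a/R}^ac^{2m-3}dc=a^{2m-2}\Lambda$, Minkowski's integral inequality yields

$$\int_0^\infty c^{2m-3}\Big(\int_c^{cR}e^{-\lambda a^2/2}S(a\|y\|)\,da\Big)^2dc\le\Lambda\,M_{m-1}(\|y\|)^2.$$

The remaining set thus contributes $\lesssim\Lambda^{-1}\int_{\|y\|<\tau}M_{m-1}(\|y\|)^2\varphi(y)\,dy$ to $R^2I$. Using (10) and adding the three contributions, we get

$$R^2I\lesssim\Pi(\tau)+\frac1\Lambda\int_0^\tau(1+s)^{2m-1-d}e^{(1/\lambda-1/2)s^2}ds. \tag{29}$$

The term $\mathbb Ea/\Lambda$ has been absorbed because $\tau\ge1$.

If $\gamma\le1$, take $\tau=\infty$. The integral converges, since $\lambda\ge2$ and $2m-1-d\le-2$. Hence $R^2I\lesssim1/\Lambda=1/V(R)$.

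If $\gamma>1$, take $\tau$ from (12). The second term of (29) is then

$$\lesssim\Lambda^{-1}\tau^{2m-2-d}e^{(1/\lambda-1/2)\tau^2}=\tau^{2m-2}e^{-\tau^2/(2+2\gamma)}\asymp\Pi(\tau).$$

Lemma 2 gives $R^2I\lesssim1/V(R)$ in this case too. □

## Appendix F: Proof of Theorem 2

For $\gamma>1$, the upper bound follows from Lemmas 1 and 4(ii). For the lower bound, take $\alpha=\zeta$ to be the unit mass at $1$ in Lemma 5, so that $\Delta=1$ and $I\le1$.

For $\gamma<1$, the upper bound follows from Lemmas 1 and 4(i) with $\omega=G\sqrt{(\log N)/\gamma}$. To prove the lower bound, we imitate the large gradients of Appendix E by a signed measure on bounded gradients.

*Step 1: Norm estimates.* Since $\lambda>2$, there are $\vartheta\in(0,\pi/4)$ and $\epsilon>0$ such that

$$\lambda\operatorname{Re}(z^2)-2(\operatorname{Re}z)^2\ge8\epsilon|z|^2\qquad\text{for }|\arg z|\le\vartheta.$$

In particular, $\lambda-2\ge8\epsilon$. Consider the Hilbert norm

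$$\|f\|_*^2=\iint\frac{|f(c,y)|^2}{c^{2m-1}\varphi(y)e^{-\epsilon c^2}}\,dc\,dy.$$

For each $(c,y)$, the function $k_r$ extends holomorphically to $\operatorname{Re}z>0$ by

$$k_z=Ac^{2m-1}\varphi(y)\,z^{2m}e^{-\lambda c^2z^2/2}\,\mathbb E_u\big[u_1e^{cz\langle y,u\rangle}\big].$$

Jensen's inequality gives $\int\varphi(y)\,|\mathbb E_u[u_1e^{cz\langle y,u\rangle}]|^2dy\le e^{2c^2(\operatorname{Re}z)^2}$. Hence, for $|z|\ge1/2$ and $|\arg z|\le\vartheta$,

$$\|k_z\|_*^2\lesssim|z|^{4m}\int_0^\infty c^{2m-1}e^{-4\epsilon c^2|z|^2}dc\lesssim|z|^{2m}\lesssim|z|^2. \tag{30}$$

For real $r,s\ge1$ and unit vectors $u,u'$, we have $\int\varphi(y)e^{c\langle y,ru+su'\rangle}dy\le e^{c^2(r^2+s^2)}$. Therefore

$$|\langle k_r,k_s\rangle_*|\lesssim(rs)^{2m}\int_0^\infty c^{2m-1}e^{-\epsilon c^2(r^2+s^2)}dc\lesssim\frac{(rs)^{2m}}{(r^2+s^2)^m}.$$

Let $R$ be large, and let $\zeta_0$ have density $r^{-2m}$ on $[1,R]$. Then

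$$\int r\,\zeta_0(dr)=\Lambda,\qquad\|k_{\zeta_0}\|_*^2\lesssim\int_1^R\!\!\int_1^R\frac{dr\,ds}{\max(r,s)^{2m}}\le2\Lambda. \tag{31}$$

*Step 2: Moving the support into $[1,2]$.* Put $\nu=\pi/(2\vartheta)>2$. The map $z(x)=x^{-1/\nu}$ sends the disc $|x-1|<1$ into the region where (30) holds. The pair $\Phi(x)=(k_{z(x)},z(x))$, with the product norm, thus satisfies $\|\Phi(x)\|\lesssim|x|^{-1/\nu}$ on this disc.

Let $\eta=R^{-\nu}$ and $J=\lceil R^{\nu+1}\rceil$. Choose the nodes $x_i=1-i\eta/(4J)$ for $i=1,\dots,J$, and let $\ell_i$ be their Lagrange polynomials. Each $r_i=z(x_i)$ lies in $[1,2]$.

Hermite's remainder formula, which follows from the residue theorem applied for each $(c,y)$, gives

$$\Phi(x)-\sum_{i=1}^J\ell_i(x)\Phi(x_i)=\frac1{2\pi\mathrm i}\oint_{|\xi-1|=1-\eta/4}\frac{\Phi(\xi)}{\xi-x}\prod_{i=1}^J\frac{x-x_i}{\xi-x_i}\,d\xi$$

for $x\in[\eta,1]$. On the contour,

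$$|\xi|\ge\eta/4,\qquad|\xi-x|\ge3\eta/4,\qquad\Big|\frac{x-x_i}{\xi-x_i}\Big|\le\frac{1-\eta}{1-\eta/2}\le e^{-\eta/2}.$$

By Minkowski's inequality, the remainder has norm $\lesssim R^{\nu+1}e^{-R/2}$.

Let $\zeta_1$ put mass $\int\ell_i(r^{-\nu})\,\zeta_0(dr)$ at $r_i$. Set $x=r^{-\nu}$ and integrate the remainder against $\zeta_0$, whose mass is at most $R$. The resulting error tends to zero as $R\to\infty$. For large $R$, (31) therefore gives

$$\int r\,\zeta_1(dr)\ge\Lambda/2,\qquad\|k_{\zeta_1}\|_*^2\lesssim\Lambda. \tag{32}$$

Since $|\ell_i|\le(4J/\eta)^J$ on $[0,1]$, the total mass $H$ of $|\zeta_1|$ satisfies

$$0<H\le RJ(4J/\eta)^J\le\exp(R^{\nu+2})$$

for large $R$.

*Step 3: Applying Lemma 5.* Choose $R=(\frac14\log N)^{1/(\nu+2)}$, so that $H\le N^{1/4}$. Fix $r_0\in(0,1]$ with $\lambda r_0^2/2\le\epsilon$. Let $\alpha$ be the sum of $|\zeta_1|/(2H)$ and an atom of mass $1/2$ at $r_0$, and let $\zeta=\zeta_1/\sqrt{N\Lambda}$.

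The measure $\alpha$ is supported in $(0,2]$, and $|\zeta|\le\alpha$ for large $N$. The atom at $r_0$ gives $p_\alpha\gtrsim c^{2m-1}\varphi(y)e^{-\epsilon c^2}$. By (32),

$$I\lesssim\|k_\zeta\|_*^2\lesssim\frac1N,\qquad\Delta^2\ge\frac{\Lambda(R)}{4N}.$$

Lemma 5 yields $\mathcal E_{\rm b}\gtrsim\Lambda(R)/N$, which is (22) with $\theta=1/(\nu+2)$. For $m=1$ we have $\Lambda(R)=\log R$, so both sides of (22) have order $\log\log N/N$. □
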